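# Penalized MM Regression with $L_\gamma$ Penalty When $p$ Exceeds $n$: The Sharp Sample Size under Leverage

Claude

*Autonomous unpublished manuscript*

The MM bridge regression estimator was introduced to resist leverage points while selecting variables. We determine the sample size it needs when the variables far outnumber the observations. Suppose that $s$ of the $p$ coefficients are nonzero, that the explanatory variables have $q$ moments, and that the bridge exponent satisfies $0<\gamma\le1$ and $\gamma<q$. Then a sample size of order
$$s\log(ep/s)+s^{1-\gamma/2}\big(\sqrt q\,p^{1/q}\big)^{\gamma}$$
is sufficient, even if any fixed fraction below one half of the observations is replaced arbitrarily. For $n\le p^{1-a}$, with $a>0$ fixed, it is also necessary on clean data, for every loss function and every tuning rule. The same formula governs exact recovery by $L_\gamma$ minimization. For $\gamma=1$ this closes the gap left by Lecué and Mendelson on the number of moments that basis pursuit requires. We also show that winsorizing the entries of the design removes the second term. The MM bridge estimator then attains the minimax rate with two moments of the design and none of the errors.

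*Keywords*: Basis pursuit, Bridge regression, Heavy tails, Lasso, Leverage points, MM estimator, Sample complexity.

## 1 Introduction

Let $(\mathbf x_i,y_i)$ be independent observations from the model
$$y_i=\mathbf x_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $\beta_0\in R^p$ is $s$-sparse, that is, has at most $s$ nonzero entries. We write $X$ for the design matrix, $Y$ for the response vector, $r_i(\beta)=y_i-\mathbf x_i^T\beta$ and $L_\gamma(\beta)=\sum_j|\beta_j|^\gamma$.

Arslan (2015) combined the MM estimator of Yohai (1987) with the bridge penalty of Frank and Friedman (1993). The resulting MM-BR estimator minimizes
$$L_n(\beta)=\hat\sigma^2\sum_{i=1}^n\rho_1\Big(\frac{r_i(\beta)}{\hat\sigma}\Big)+\lambda_nL_\gamma(\beta),\tag{2}$$
where $\rho_1$ is bounded and $\hat\sigma$ is a robust scale. Its purpose is resistance to leverage points. Arslan (2015) and Smucler and Yohai (2017) developed its theory for fixed $p$, and the first paper ends by asking for an extension to $p>n$.

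Leverage takes a new form when $p$ is large. If the variables have only $q$ moments, every row of $X$ may contain an entry of size about $p^{1/q}$. A tiny coefficient on that variable fits the whole observation at almost no cost in penalty. Downweighting rows does not help, because all rows are affected. This resembles the propagation of cellwise outliers (Alqallaf et al., 2009), except that here every observation obeys (1).

Much of the high-dimensional theory excludes this situation by assumption. Loh (2017) studied nonconvex robust losses with explanatory variables that are sub-Gaussian, possibly after weighting. The median-of-means Lasso of Lecué and Lerasle (2020) assumes of the order of $\log p$ sub-Gaussian moments.

The closest work is that of Lecué and Mendelson (2017) on basis pursuit, the noiseless form of the Lasso. They proved that of the order of $\log p$ moments suffice for exact recovery from $n\asymp s\log(ep/s)$ observations, and that of the order of $\log p/\log\log p$ moments are necessary; see also Dirksen et al. (2018). Their counterexample, and that of Mendelson (2018) for $n\lesssim\sqrt q\,p^{1/q}$, concern $\gamma=1$ and $s\le2$. To our knowledge, matching upper and lower bounds for a given number of moments were not known, even for the Lasso.

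We show that the answer is
$$N=s\log(ep/s)+s^{1-\gamma/2}H^\gamma,\qquad H=\sqrt q\,p^{1/q}.\tag{3}$$
The exponent $\gamma$ is therefore a robustness parameter. In its polynomial dependence on $p$, the $L_\gamma$ penalty with $q$ moments behaves like the Lasso with $q/\gamma$ moments.

Section 2 contains the upper and lower bounds. Section 3 shows how to remove the second term of (3). Section 4 works out two examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Robust Bridge Regression in High Dimension

### 2.1 MM-BR Estimation

Throughout, $0<\gamma\le1$, $\gamma<q\le\log p$ and $\bar q=\min(q,2)$. For $u\ge1$ let $\ell_u=1+\max\{0,\log(p/u)\}$, so that $\ell_s=\log(ep/s)$. The pairs $(\mathbf x_i,\varepsilon_i)$ are iid copies of $(\mathbf x,\varepsilon)$. We use the following assumptions.

A1: The functions $\rho_0,\rho_1$ are even, vanish at $0$, have Lipschitz derivatives and satisfy $\rho_1\le\rho_0$. For $k=0,1$ there is $c_k>0$ with $\rho_k'>0$ on $(0,c_k)$ and $\rho_k=1$ on $[c_k,\infty)$.

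A2: The error $\varepsilon$ is independent of $\mathbf x$. It has a bounded even density $f$ that is strictly decreasing on $[0,\infty)$.

A3: $P(|\mathbf x^Tv|\le t)\le\omega(t)$ for all unit vectors $v$, where $\omega(t)\to0$ as $t\to0$.

A4: For some $\kappa\ge1$, $(E|x_j|^r)^{1/r}\le\kappa\sqrt r$ for all $j$ and all $r\in[\bar q,q]$.

The bisquare functions satisfy A1, and Cauchy errors satisfy A2. Assumption A3 is a quantitative form of general position. For fixed $q$, A4 only asks for a bounded $q$th moment. The coordinates of $\mathbf x$ may be dependent, and for $q<2$ their variances may be infinite.

An adversary who sees the sample replaces $m$ of the pairs $(\mathbf x_i,y_i)$ by arbitrary values, where $m/n\le\nu$ for a fixed $\nu<1/2$. Residuals are computed from the modified data.

As in Arslan (2015), $\beta_0$ belongs to a compact set. We take
$$\Omega=\{\beta:L_\gamma(\beta)\le Bs^{1-\gamma/2}\},\qquad B\ge1,$$
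which contains every $s$-sparse vector with $\|\beta\|_2\le B^{1/\gamma}$. Define the M-scale
$$\sigma(\beta)=\inf\Big\{\sigma>0:\frac1n\sum_i\rho_0\big(r_i(\beta)/\sigma\big)\le\frac12\Big\}.$$
The initial estimator $\tilde\beta$ minimizes $\sigma(\beta)$ over $\Omega$, and $\hat\sigma=\sigma(\tilde\beta)$. The MM-BR estimator $\hat\beta$ is any global minimizer of (2) over $R^p$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\gamma,\bar q,\kappa,\omega,B,\nu,f,\rho_0,\rho_1$, and on any further quantities shown as subscripts. In particular, they are uniform over $2\le q\le\log p$.

### 2.2 Sample Size of the MM-BR Estimator

*Sufficiency.* A constant multiple of $N$ observations is enough.

**Proposition 1.** *Suppose that A1–A4 hold and $\beta_0\in\Omega$. Let $0<\mu\le c$ and $\lambda_n=\mu n/s^{1-\gamma/2}$. If $n\ge C_\mu N$, then with probability at least $1-e^{-\mu^2n/2}$, for every choice of the adversary,*
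$$\|\hat\beta-\beta_0\|_2^2\le C(\mu+m/n).$$

In particular, if $N/n\to0$ and $m/n\to0$, the estimator is consistent when $\mu$ tends to zero slowly enough.

The proof rests on a uniform law of large numbers over $L_\gamma$ balls. We approximate a coefficient vector by a random sparse vector. This device is due to Maurey (Pisier, 1981), and Oliveira (2016) and Lecué and Mendelson (2017) applied it to quadratic forms. There, an entry of size $H$ costs $H^2$. We measure the approximation error in a bounded metric, where the same entry costs only $H^\gamma$. We then bound the total cost without losing a logarithm.

*Necessity.* Call $\hat\beta$ a *bridge solution* if
$$L_\gamma(\hat\beta)\le L_\gamma(\beta)\quad\text{whenever }X\beta=X\hat\beta.\tag{4}$$
Every global minimizer of a function of the residuals plus $\lambda L_\gamma$, with $\lambda>0$, has this property. The loss, the scale and $\lambda$ may depend on the data in any way. This covers MM-BR, least squares bridge regression, the Lasso, the LAD-Lasso and sparse LTS.

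**Proposition 2.** *Fix $a\in(0,1)$, and let $p\ge C_a$ and $s\le p^{1-a}$. There is a distribution of $\mathbf x$ that satisfies A3 with $\omega(t)=t$, satisfies A4 with $\kappa\ge2$ depending only on $\bar q$, and has the following property. Let $s\le n\le p^{1-a}$, and let $\beta_0$ have its first $s$ entries equal in absolute value and all others zero. With probability at least $1-2e^{-n/2}-C_a/p$, every bridge solution satisfies*
$$\|\hat\beta-\beta_0\|_2^2\ge\Big(1-\frac{C_a\,n}{s^{1-\gamma/2}H^\gamma}\Big)\|\beta_0\|_2^2 .$$
*For $q\ge2$, the covariance matrix of $\mathbf x$ is diagonal with entries in $[1,3]$.*

Thus, when $n$ is small compared with the second term of (3), no bridge solution is appreciably better than the zero vector. No outliers are needed for this.

The first term of (3) is necessary for any estimator, already with Gaussian design and errors (Raskutti et al., 2011). Hence $N$ is the worst-case sample size of MM-BR up to constants, and no other loss function improves on it.

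*Exact recovery.* Say that $X$ has the *recovery property* if every $s$-sparse $\beta_0$ is the unique minimizer of $L_\gamma(\beta)$ subject to $X\beta=X\beta_0$. No bound on $\beta_0$ is imposed here.

**Proposition 3.** *(i) Suppose that A4 holds and $P(|\mathbf x^Tv|>1/\kappa)\ge1/\kappa$ for all unit vectors $v$. If $n\ge CN$, then $X$ has the recovery property with probability at least $1-e^{-cn}$.*

*(ii) Let $2\le s\le p^{1-a}$ and $n\le\min(c_aN,p^{1-a})$. The distribution of Proposition 2 satisfies the distributional assumptions of (i), and for it the recovery property fails with probability tending to one as $p\to\infty$.*

## 3 Winsorizing the Design

Put $\tau=\sqrt{n/\ell_s}$, and replace each observed entry $x_{ij}$ by
$$\tilde x_{ij}=\operatorname{sgn}(x_{ij})\min(|x_{ij}|,\tau).\tag{5}$$
Entrywise truncation was used with quadratic losses by Fan et al. (2021), under fourth moments, and by Wei (2018), under more than twenty moments.

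With a robust loss, two moments suffice. The operation (5) invalidates the equation (1) only in rows where one of the $s$ relevant variables is truncated. There are $O(s\ell_s)$ such rows in expectation, and the loss treats them as outliers.

### 3.1 The Winsorized MM-BR Estimator

**Proposition 4.** *Suppose that A1–A3 hold, that $Ex_j^2\le2\kappa^2$ for all $j$, and that $\beta_0\in\Omega$ is $s$-sparse. Compute $\tilde\beta$, $\hat\sigma$ and $\hat\beta$ from the winsorized design, with*
$$\lambda_n=\Lambda\,n^{\gamma/2}\ell_s^{1-\gamma/2},\qquad\Lambda\ge C.$$
*If $z\ge1$ and $n\ge C_\Lambda(s\ell_s+z)$, then with probability at least $1-3e^{-z}$, for every choice of the adversary,*
$$\|\hat\beta-\beta_0\|_2^2\le C_\Lambda\,\frac{s\log(ep/s)+z+m}{n}.$$

For $m\lesssim s\log(ep/s)$ this is the minimax rate of the Gaussian model. The case $\gamma=1$, the MM-Lasso, is included.

We make no claim of optimality for the term $m/n$. Depth-based estimators that search over supports have smaller contamination bias (Gao, 2020).

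### 3.2 Exact Recovery by a Linear Program

Lecué and Mendelson (2017) observed that $L_0$ minimization needs no moments, while its convex relaxation needs almost $\log p$. A different convex program needs only two. It is the LAD-Lasso of Wang et al. (2007), applied to the winsorized design. Its analysis follows the usual argument for $L_1$ regression with corrupted responses (e.g., Karmalkar and Price, 2019).

**Proposition 5.** *Suppose that $E|\mathbf x^Tv|\ge\|v\|_2/\kappa$ and $E(\mathbf x^Tv)^2\le\kappa^2\|v\|_2^2$ for all $v$. With probability at least $1-C\sqrt{s\ell_s/n}$, every $s$-sparse $\beta_0$ is the unique minimizer of*
$$\sum_{i=1}^n|y_i-\tilde{\mathbf x}_i^T\beta|+\frac{n}{3\kappa\sqrt s}\|\beta\|_1,\qquad\text{where }Y=X\beta_0.\tag{6}$$

## 4 Examples

*The choice of $\gamma$.* Fix $q$, and let $p=n^{\alpha_1}$ and $s=n^{\alpha_2}$ with $\alpha_1>1>\alpha_2\ge0$. On clean data, a suitably tuned MM-BR estimator is consistent under A1–A4 if
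$$\gamma\Big(\frac{\alpha_1}{q}-\frac{\alpha_2}{2}\Big)<1-\alpha_2 .$$
If the inequality is reversed, there is a design on which every bridge solution is inconsistent.

For bounded $s$, the boundary is $p\asymp n^{q/\gamma}$. With finite variances only, the MM-Lasso reaches $p\asymp n^2$, while $\gamma=1/2$ reaches $p\asymp n^4$. On the design of Proposition 2 with $q=2$, basis pursuit needs of the order of $\sqrt{sp}$ observations, while (6) needs of the order of $s\log(ep/s)$.

*The number of moments.* Let $2\le s\le p^{1-a}$. By Proposition 3, recovery from $O(s\log(ep/s))$ observations holds throughout the class if and only if $\sqrt q\,p^{1/q}=O(\sqrt s\,(\log p)^{1/\gamma})$. Taking logarithms gives the critical number of moments
$$q^*=(2+o(1))\,\frac{\log p}{\log s+(2/\gamma-1)\log\log p}.$$

For $\gamma=1$ and $q=2\log p/\log\log p$ we have $H=O(\log p)$, so $N=O(s\log(ep/s))$ for every $s$. The order $\log p/\log\log p$, which Lecué and Mendelson (2017) showed to be necessary, is therefore also sufficient.

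## 5 Conclusions and discussion

The MM-BR estimator extends to $p>n$, and its two components protect against different things. The bounded loss handles any fixed fraction of bad rows below one half. The exponent $\gamma$ determines how well the estimator handles large entries spread over all rows, and (3) gives the order of the cost. After winsorization, two moments give the minimax rate for every $0<\gamma\le1$.

The results have some limits. The lower bound is a worst case over designs, and it is proved for $n\le p^{1-a}$. Propositions 1 and 4 concern estimation error, not support recovery. They apply to global minimizers, and we do not claim that the local quadratic approximation algorithm finds them. Our tuning parameters depend on $s$.

## Appendix

Write $P_n$ for the average over the uncontaminated sample and $P$ for the corresponding expectation. Let $\zeta_i$ be independent random signs. We use four standard facts (see Boucheron et al., 2013, Chapters 6 and 11–13).

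- **(F1)** For a class of sets of VC dimension $d$, $E\sup|P_n-P|\le C\sqrt{d/n}$.
- **(F2)** For a class of $[0,1]$-valued functions, $\sup|P_n-P|$ exceeds its mean by $t$ with probability at most $e^{-2nt^2}$.
- **(F3)** If $g(t,\varepsilon)$ is $M$-Lipschitz in $t$ and $g(0,\varepsilon)=0$, then $E\sup_{v\in V}|(P_n-P)g(\mathbf x^Tv,\varepsilon)|\le4M\,E\sup_{v\in V}|n^{-1}\sum_i\zeta_i\mathbf x_i^Tv|$.
- **(F4)** For functions bounded by $1$ with variances at most $r^2$, with probability at least $1-e^{-z}$ we have $\sup|P_n-P|\le2E\sup|P_n-P|+C(r\sqrt{z/n}+z/n)$.

We also use that $L_\gamma$ is subadditive, and that $L_\gamma(v)\le k^{1-\gamma/2}\|v\|_2^\gamma$ for $k$-sparse $v$.

For $M\ge1$, let $\mathcal G_M$ be the class of even $M$-Lipschitz functions $g:R\to[0,1]$ that are nondecreasing on $[0,\infty)$. Define
$$\Delta(V)=\sup_{v\in V,\ g\in\mathcal G_M}\big|(P_n-P)\,g(\varepsilon-\mathbf x^Tv)\big| .$$
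Each function in this supremum is a mixture of constants and indicators of sets $\{|\varepsilon-\mathbf x^Tv|>t\}$. For a fixed support of size $k$, these sets are unions of two half-spaces in $R^{k+1}$. By Sauer's lemma and a union over supports, their VC dimension is at most $Ck\ell_k$. Hence (F1) gives
$$E\,\Delta(\{v:v\text{ is }k\text{-sparse}\})\le C\sqrt{k\ell_k/n},\qquad1\le k\le p.\tag{7}$$

Next, let $\mathcal A_u=\{\alpha\in[0,1]^p:\sum_j\alpha_j\le u\}$. If $Z_j\ge0$ and $Ee^{\theta Z_j}\le e^{\theta w}$ for all $j$ and some $\theta>0$, then
$$E\sup_{\alpha\in\mathcal A_u}\sum_j\alpha_jZ_j\le uw+2u\ell_u/\theta.\tag{8}$$
Indeed, for $t\ge0$ the sum is at most $ut+\theta^{-1}\sum_je^{\theta(Z_j-t)}$. Take $t=w+\ell_u/\theta$ and use $pe^{-\ell_u}\le u$.

Finally, put $\phi(t)=\min(t^2,|t|^\gamma)$.

**Lemma 1.** *Let $b>0$, $u\ge1$, $0<R\le\infty$ and $\theta,\delta\in(0,1]$. Suppose that*
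$$P(\|\mathbf x\|_\infty>R)\le\delta,\qquad u\max_jE\big[\phi(bx_j)e^{\theta\phi(bx_j)};|x_j|\le R\big]\le\delta,\qquad\frac{u\ell_u}\theta\le\delta n.\tag{9}$$
*Then $E\,\Delta(\{v:L_\gamma(v)\le ub^\gamma\})\le CM\delta^{1/4}$.*

*Proof.* Fix $v$ in this set. Let $\pi_j=\min(1,|v_j|/b)$ and $\alpha_j=\pi_j^\gamma$, so that $\alpha\in\mathcal A_u$. Let $v'$ have independent coordinates, with $v_j'=v_j/\pi_j$ with probability $\pi_j$ and $v'_j=0$ otherwise. Write $E'$ for expectation over $v'$. We claim that for every $\mathbf x$,
$$E'\min\{1,|\mathbf x^T(v-v')|\}\le3\sqrt{D(\mathbf x)},\qquad D(\mathbf x)=\sum_j\alpha_j\phi(bx_j).\tag{10}$$

Only coordinates with $0<\pi_j<1$ contribute. Those with $|bx_j|\le1$ give a centered sum with variance at most $\sum\pi_jb^2x_j^2\le D(\mathbf x)$. For a coordinate with $|bx_j|>1$,
$$E'\min\{1,|x_j(v_j-v'_j)|\}\le\pi_j+\min(1,\pi_j|bx_j|)\le2\alpha_j|bx_j|^\gamma .$$
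Since $\min(1,|t|)$ is subadditive, the left side of (10) is at most $\min(1,\sqrt D+2D)\le3\sqrt D$. This proves the claim.

For $g\in\mathcal G_M$, let $G=|g(\varepsilon-\mathbf x^Tv)-E'g(\varepsilon-\mathbf x^Tv')|$. Then $G\le\min(1,3M\sqrt{D(\mathbf x)})$. By Jensen's inequality and (9),
$$PG\le\delta+3M\sqrt\delta,\qquad P_nG\le P_n1\{\|\mathbf x\|_\infty>R\}+3M\Big(\frac1n\sum_j\alpha_jZ_j\Big)^{1/2},$$
where $Z_j=\sum_i\phi(bx_{ij})1\{|x_{ij}|\le R\}$. From $e^y-1\le ye^y$ and (9) we get $Ee^{\theta Z_j}\le e^{\theta n\delta/u}$. Thus (8) gives $E\sup_\alpha\sum_j\alpha_jZ_j\le3\delta n$, and so $E\sup_{v,g}P_nG\le\delta+3M\sqrt{3\delta}$.

The expected support size of $v'$ is $\sum_j\pi_j\le u$. Hence, except with probability $\sqrt\delta$, the vector $v'$ is $k$-sparse for $k=\min(p,\lceil u/\sqrt\delta\rceil)$. Also $k\ell_k\le2u\ell_u/\sqrt\delta\le2\sqrt\delta\,n$. By (7),
$$E\sup_{v,g}\big|E'(P_n-P)g(\varepsilon-\mathbf x^Tv')\big|\le\sqrt\delta+C\delta^{1/4}.$$
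Adding the three bounds completes the proof. ∎

**Lemma 2.** *Suppose that A4 holds. Let $B',M\ge1$ and $0<\eta\le1$. If $n\ge C_{B',M,\eta}N$, then with probability at least $1-e^{-\eta^2n/2}$,*
$$\Delta(\{v:L_\gamma(v)\le B's^{1-\gamma/2}\})\le\eta .$$

*Proof.* By (F2), it suffices to bound the expectation by $\eta/2$. Let $A=B's^{1-\gamma/2}$, and let $d\in(0,1)$ be a small constant, chosen at the end. In this proof $C_d$ may also depend on $B'$. Define $b$ and $u$ by
$$ub^\gamma=A,\qquad ub^{\bar q}=d.$$
Then $u^{1-\gamma/\bar q}=Ad^{-\gamma/\bar q}$, so $u\ge s$ and $b\le d^{1/\bar q}$.

If $q\ge2$, then $u\le C_ds$. If $q<2$, then $u(p/u)^{\gamma/q}\le C_dN$. In either case $u>p$ implies $p\le C_dN$, and then (7) with $k=p$ proves the lemma. So assume $u\le p$. The same two bounds, together with $1+\log y\le(q/\gamma)y^{\gamma/q}$ for $y\ge1$, give $u\ell_u\le C_dN$.

Set
$$K=\kappa\sqrt q,\qquad R=K(p/d)^{1/q},\qquad\theta=\min\Big\{1,\frac{(1-\gamma/\bar q)\,\ell_u}{(bR)^\gamma}\Big\}.$$
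Markov's inequality gives $P(\|\mathbf x\|_\infty>R)\le d$. Moreover,
$$u\ell_u/\theta\le u\ell_u+CAR^\gamma\le C_dN.\tag{11}$$
Let $h(t)=\phi(bt)e^{\theta\phi(bt)}$. It remains to show that
$$u\,E[h(|x_j|);|x_j|\le R]\le Cd,\tag{12}$$
with $C$ independent of $d$.

We first bound $h$ at $R$. The function $r\mapsto\sqrt r\,(p/d)^{1/r}$ decreases on $(0,2\log(p/d)]$, so $bR\le\sqrt2\kappa(p/u)^{1/\bar q}$. By the choice of $\theta$,
$$uK^q\frac{h(R)}{R^q}\le\frac{ud}{p}\,(bR)^\gamma\Big(\frac{ep}u\Big)^{1-\gamma/\bar q}\le Cd.\tag{13}$$
For $t\ge1/b$, the function $\log(h(t)/t^q)$ is convex in $\log t$. On any interval in this range, $h(t)/t^q$ is therefore largest at an endpoint.

Suppose that $q\le2$. For $t\le1/b$ we have $h(t)/t^q\le eb^q$. Hence $h(t)/t^q\le\max\{eb^q,h(R)/R^q\}$ on $(0,R]$. Now (12) follows from $E|x_j|^q\le K^q$, $ub^q=d$ and (13).

Suppose that $q>2$. Take $d$ so small that $e^2\kappa b\le1$, and let $t_0=e^2K$. For $\sqrt2e^2\kappa\le t\le t_0$, Markov's inequality with $r=t^2/(e^4\kappa^2)\in[2,q]$ gives
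$$P(|x_j|>t)\le\exp\{-2t^2/(e^4\kappa^2)\}.$$
Since $h(t)\le b^2t^2e^{1+bt}$, it follows that $E[h(|x_j|);|x_j|\le t_0]\le Cb^2$.

For $t_0\le t\le1/b$ we have $h(t)/t^q\le eb^2t_0^{2-q}$. Combining this with the endpoint property, we obtain for all $t_0\le t\le R$
$$K^q\frac{h(t)}{t^q}\le\max\Big\{K^qb^2t_0^{2-q}e^{1+bt_0},\ K^q\frac{h(R)}{R^q}\Big\}.$$
The first entry is at most $e^5\kappa^2b^2qe^{\sqrt q-2q}\le Cb^2$. As $ub^2=d$, (12) again follows from (13).

Thus (9) holds with $\delta=Cd$ once $n\ge C_dN$. Choose $d$ so that $\delta\le1$ and the bound of Lemma 1 is at most $\eta/2$. ∎

The next lemma adapts the breakdown argument of Yohai (1987). Let $Q_k(v,\sigma)=E\rho_k((\varepsilon-\mathbf x^Tv)/\sigma)$. The residuals $r_i$ may come from either the original or the winsorized design.

**Lemma 3.** *Under A1–A3 there are positive constants $\sigma_-<\sigma_+$, $\eta_0$ and $r_0$ with the following properties.*

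*(i) Let $V$ contain $\beta-\beta_0$ whenever $\beta\in\Omega$ or $\lambda_nL_\gamma(\beta)\le n\sigma_+^2$. Suppose that $\lambda_nBs^{1-\gamma/2}\le\eta_0n$, and that*
$$\Big|\frac1n\sum_i\rho_k\Big(\frac{r_i(\beta_0+v)}\sigma\Big)-Q_k(v,\sigma)\Big|\le\nu+\eta_0\tag{14}$$
*for $k=0,1$, $v\in V$ and $\sigma\in[\sigma_-,\sigma_+]$. Then $\hat\sigma\in[\sigma_-,\sigma_+]$, $\hat\beta-\beta_0\in V$ and $\|\hat\beta-\beta_0\|_2\le r_0$.*

*(ii) For $\sigma\in[\sigma_-,\sigma_+]$, $t\in R$ and $\|v\|_2\le r_0$,*
$$E\rho_1\Big(\frac{\varepsilon-t}\sigma\Big)-E\rho_1\Big(\frac\varepsilon\sigma\Big)\ge c\min(1,t^2),\qquad E\min\{1,(\mathbf x^Tv)^2\}\ge c\|v\|_2^2.\tag{15}$$

*Proof.* (i) Let $\eta=(1/2-\nu)/4$. Choose $\sigma_+$ with $E\rho_0(\varepsilon/\sigma_+)\le\eta$, and $\sigma_-<\sigma_+$ with $2c_0\sigma_-\sup f\le\eta$. Then $Q_0(v,\sigma_-)\ge1-\eta$ for all $v$. Put $\eta_0=\eta\min(1,\sigma_-^2)$.

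By (14), the average of $\rho_0$ is below $1/2$ at $(\beta_0,\sigma_+)$, and above $1/2$ at $(\beta,\sigma_-)$ for every $\beta\in\Omega$. Hence $\sigma_-\le\hat\sigma\le\sigma_+$.

The inequality $L_n(\hat\beta)\le L_n(0)\le n\sigma_+^2$ shows that $\hat v=\hat\beta-\beta_0\in V$. The inequalities $L_n(\hat\beta)\le L_n(\tilde\beta)$ and $\rho_1\le\rho_0$ show that the average of $\rho_1(r_i(\hat\beta)/\hat\sigma)$ is at most $1/2+\eta$. By (14), $Q_1(\hat v,\hat\sigma)\le1-2\eta$. On the other hand, for $v\ne0$ and any $T>0$,
$$1-Q_1(v,\hat\sigma)\le P(|\varepsilon|>T)+\omega\big((T+c_1\sigma_+)/\|v\|_2\big).$$
Choose $T$ and then $r_0$ so that the right side is below $2\eta$ whenever $\|v\|_2>r_0$.

(ii) The first left side in (15) is even in $t$. For $t>0$ its derivative is
$$\frac1\sigma\int_0^\infty\rho_1'(y/\sigma)\,[f(y-t)-f(y+t)]\,dy,$$
and the integrand is nonnegative. Let $y_0=c_1\sigma_-/4$. On $[y_0,2y_0]$ we have $\rho_1'(y/\sigma)\ge c$. For $t\le y_0/3$, the integral of the bracket over this interval is at least $2t[f(4y_0/3)-f(5y_0/3)]$. This proves the first inequality. The second follows from A3, by fixing $t>0$ with $\omega(t)\le1/2$. ∎

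*Proof of Proposition 1.* Take $\mu\le\eta_0/B$, and choose $M$ so that $\rho_k(\cdot/\sigma)\in\mathcal G_M$ for all $\sigma\ge\sigma_-$. Apply Lemma 2 with $B'=2B+\sigma_+^2/\mu$ and $\eta=\mu$.

Replacing $m$ observations changes an average of $\rho_k$ by at most $m/n$. So the left side of (14) is at most $m/n+\mu$ on $V=\{v:L_\gamma(v)\le B's^{1-\gamma/2}\}$, and Lemma 3 applies. From $L_n(\hat\beta)\le L_n(\beta_0)$ and (15),
$$c\|\hat v\|_2^2\le Q_1(\hat v,\hat\sigma)-Q_1(0,\hat\sigma)\le2(m/n+\mu)+\mu B/\sigma_-^2 .\qquad∎$$

*Proof of Proposition 2.* The design is a variant of the spiked designs of Lecué and Mendelson (2017). Let $S=\{1,\dots,s\}$, $k=\lceil2/a\rceil$, $p_0=\lfloor p/(2k)\rfloor$ and $R=\sqrt q\,p_0^{1/q}$. Choose $k$ disjoint groups of $p_0$ coordinates outside $S$, and set
$$\mathbf x=\mathbf z+R\sum_{l=1}^k\zeta_l\mathbf e_{J_l}.$$
Here $\mathbf z\sim N(0,I_p)$, the $\mathbf e_j$ are the coordinate vectors, $J_l$ is uniform on the $l$th group, and all these variables are independent.

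Conditioning on the spikes gives A3 with $\omega(t)=t$. The spike in a given coordinate has $L^r$ norm at most $Rp_0^{-1/r}$. This is at most $\sqrt r$ for $r\le q$, because $q\le2\log p_0$. Assumption A4 and the statement about the covariance follow.

Call a column *private* for row $i$ if it has a spike in row $i$ and in no other row. A given row has no private column with probability at most $(n/p_0)^k$. So, except with probability $n(n/p_0)^k\le(4k)^k/p$, we can pick a private column for each row, using the spike positions alone.

These columns, ordered by their rows, form a matrix
$$X_J=R\operatorname{diag}(\pm1)+Z_J,$$
where $Z_J$ is an $n\times n$ standard Gaussian matrix. The matrix $X_S$ is also standard Gaussian. Except with probability $2e^{-n/2}$, both $Z_J$ and $X_S$ have operator norm at most $3\sqrt n$.

Let $\alpha=n(6/R)^\gamma/s^{1-\gamma/2}$. Then $\alpha\le C_an/(s^{1-\gamma/2}H^\gamma)$, and we may assume $\alpha\le1$. Since $s\le n$, this implies $R\ge6\sqrt n$, and hence $\|X_J^{-1}\|\le2/R$.

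Let $\hat\beta$ be a bridge solution, $h=\hat\beta_S$ and $w=X_J^{-1}X_Sh$. Removing $h$ from $\hat\beta$ and adding $w$ on $J$ leaves the fitted values unchanged. By (4) and subadditivity,
$$L_\gamma(h)\le L_\gamma(w)\le n^{1-\gamma/2}\big(6\sqrt n\,\|h\|_2/R\big)^\gamma=\alpha s^{1-\gamma/2}\|h\|_2^\gamma .$$
Hölder's inequality now gives
$$\|h\|_1\le L_\gamma(h)^{1/(2-\gamma)}\|h\|_2^{2(1-\gamma)/(2-\gamma)}\le\sqrt{\alpha s}\,\|h\|_2 .$$
Therefore $|\hat\beta^T\beta_0|\le\sqrt\alpha\,\|\hat\beta\|_2\|\beta_0\|_2$, which implies $\|\hat\beta-\beta_0\|_2^2\ge(1-\alpha)\|\beta_0\|_2^2$. ∎

*Proof of Proposition 3.* (i) If $\beta_0$ is $s$-sparse, subadditivity gives
$$L_\gamma(\beta_0+v)-L_\gamma(\beta_0)\ge L_\gamma(v)-2s^{1-\gamma/2}\|v\|_2^\gamma.\tag{16}$$
So if recovery fails, there is a unit vector $v$ with $Xv=0$ and $L_\gamma(v)\le2s^{1-\gamma/2}$. For $g(t)=\min(1,\kappa|t|)$ we then have $P_ng(\mathbf x^Tv)=0$ and $Pg(\mathbf x^Tv)\ge1/\kappa$. Lemma 2, with $\varepsilon=0$ and $\eta=1/(2\kappa)$, excludes this.

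(ii) Foucart et al. (2010, Lemma 2.4) proved the following for $k<p/2$: if $L_\gamma$ minimization recovers all $2k$-sparse vectors from an $n\times p$ matrix, then $n\ge\gamma k\log(p/(4k))/\log9$. Hence recovery fails for every matrix when $n<cs\ell_s$.

Otherwise, for large $p$, we have $n\ge s$ and $n\ge c\log p$. If $c_a$ is small, $n\le c_aN$ forces $s\ell_s\le N/2$, so that $n\le2c_as^{1-\gamma/2}H^\gamma$. Proposition 2 then shows that, with probability tending to one, a nonzero $\beta_0$ of the form described there is not a bridge solution. ∎

For the last two proofs we need a bound on $\xi=n^{-1}\sum_i\zeta_i\tilde{\mathbf x}_i$. Since $E\tilde x_j^2\le2\kappa^2$ and $|\tilde x_j|\le\tau$, Bernstein's inequality gives $P(|\xi_j|>y/\tau)\le2e^{-\ell_sy/2}$ for $y\ge4\kappa^2$. Let $\Xi^2=\sum_j(|\xi_j|-4\kappa^2/\tau)_+^2$. Integrating the tail, we get
$$|\xi^Tv|\le4\kappa^2\|v\|_1/\tau+\Xi\|v\|_2,\qquad E\,\Xi^2\le16pe^{-\ell_s}/\tau^2\le6s\ell_s/n.\tag{17}$$

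*Proof of Proposition 4.* Put $r_*^2=(s\ell_s+z)/n$ and $\Pi(v)=\tau^{\gamma-2}L_\gamma(v)$, so that $\lambda_nL_\gamma=n\Lambda\Pi$. Constants without a subscript do not depend on $\Lambda$.

*Step 1: Winsorization as contamination.* Consider the ideal sample $(\tilde{\mathbf x}_i,\tilde{\mathbf x}_i^T\beta_0+\varepsilon_i)$, built from the uncontaminated data. The number of rows truncated on the support of $\beta_0$ is binomial with mean at most $2\kappa^2s\ell_s$. With probability at least $1-e^{-z}$, it is at most $4\kappa^2nr_*^2$. The data used by the estimator then differ from the ideal sample in at most $m+4\kappa^2nr_*^2$ rows. Also,
$$E\min\{1,|(\mathbf x-\tilde{\mathbf x})^Tv|\}\le\sum_j|v_j|^\gamma E[|x_j|^\gamma;|x_j|>\tau]\le2\kappa^2\Pi(v).\tag{18}$$

*Step 2: Localization.* Let $w=(\sigma_+^2+2)/\Lambda$ and $V=\{v:\Pi(v)\le w\}$. For $\beta\in\Omega$ we have $\Pi(\beta)\le Br_*^{2-\gamma}$, which is at most $\eta_0/\Lambda$ if $C_\Lambda$ is large. So $V$ and $\lambda_n$ meet the requirements of Lemma 3(i).

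Apply Lemma 1 to $\tilde{\mathbf x}$ with $b=1/\tau$, $u=w\tau^2$, $R=\infty$ and $\theta=1$. For large $C_\Lambda$ we have $u\ge s$, so (9) holds with $\delta=2e\kappa^2w$. By (F2), Step 1 and (18), outside a further event of probability $e^{-z}$, the left side of (14) is at most
$$m/n+C(w^{1/4}+r_*).$$
Thus (14) holds when $\Lambda$ and $C_\Lambda$ are large. It follows that $\hat\sigma\in[\sigma_-,\sigma_+]$ and that $\hat v=\hat\beta-\beta_0$ satisfies $\|\hat v\|_2\le r_0$.

*Step 3: The local empirical process.* Define
$$D(v)^2=E\min\{1,(\tilde{\mathbf x}^Tv)^2\}+\Lambda\Pi(v),$$
$$U(v)=\sup_{\sigma\in[\sigma_-,\sigma_+]}\Big|(P_n-P)\Big[\rho_1\Big(\frac{\varepsilon-\tilde{\mathbf x}^Tv}\sigma\Big)-\rho_1\Big(\frac\varepsilon\sigma\Big)\Big]\Big| .$$
By (15) and (18), $\|v\|_2\le CD(v)$ whenever $\|v\|_2\le r_0$.

At most $\tau^2\Pi(v)$ coordinates of $v$ exceed $1/\tau$ in absolute value. Treating these separately gives
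$$\|v\|_1/\tau\le\Pi(v)+\sqrt{\Pi(v)}\,\|v\|_2 .$$
On $V_r=\{v:\|v\|_2\le r_0,\ D(v)\le r\}$, the right side is at most $Cr^2/\sqrt\Lambda$.

The bracket in $U$ and its derivative in $\sigma$ are both $C$-Lipschitz functions of $\tilde{\mathbf x}^Tv$ that vanish at $0$. Write the bracket as its value at $\sigma_-$ plus the integral of this derivative, and apply (F3) for each fixed $\sigma$. With (17), this yields
$$E\sup_{V_r}U\le C\big(r^2/\sqrt\Lambda+rr_*\big).$$

On $V_r$ the variances of the bracket are at most $Cr^2$. Apply (F4) with $r=2^kr_*$ and $z+k$ in place of $z$, for $k=1,2,\dots$, and note that $(z+k)/n\le rr_*$. With probability at least $1-e^{-z}$, every $v$ with $\|v\|_2\le r_0$ and $D(v)\ge r_*$ satisfies
$$U(v)\le C\big(D(v)^2/\sqrt\Lambda+D(v)^{3/2}r_*^{1/2}\big).\tag{19}$$

*Step 4: Conclusion.* Let $D=D(\hat v)$. Combine $L_n(\hat\beta)\le L_n(\beta_0)$ with Step 1, the first inequality in (15), and (16). Since $\tau^{\gamma-2}s^{1-\gamma/2}\le r_*^{2-\gamma}$, we obtain
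$$cD^2\le U(\hat v)+C\big(m/n+r_*^2+\Lambda r_*^{2-\gamma}D^\gamma\big).$$
If $D\ge r_*$, insert (19) and take $\Lambda$ large enough to absorb the term $D^2/\sqrt\Lambda$. The remaining powers of $D$ on the right are below $2$. Young's inequality gives $D^2\le C_\Lambda(r_*^2+m/n)$, and this also holds if $D<r_*$. Finally, $\|\hat v\|_2\le CD$. ∎

*Proof of Proposition 5.* Let $r=\sqrt{s\ell_s/n}=\sqrt s/\tau$. We may assume $r\le1$. For an $s$-sparse $\beta_0$, let $O$ be the set of rows truncated on its support. Let $m^*$ be the largest value of $|O|$ over all supports. Applying (8) with $u=s$ and $\theta=1$ to $Z_j=\#\{i:|x_{ij}|>\tau\}$ gives $Em^*\le Cnr^2$.

Write $t_i=\tilde{\mathbf x}_i^Tv$. The increase of (6) from $\beta_0$ to $\beta_0+v$ is at least
$$\sum_{i\notin O}|t_i|-\sum_{i\in O}|t_i|+\frac n{3\kappa}\Big(\frac{\|v\|_1}{\sqrt s}-2\|v\|_2\Big).\tag{20}$$
By homogeneity, it suffices to show that (20) is positive on $V=\{v:\|v\|_2+\|v\|_1/\sqrt s=1\}$.

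Let $T=3\kappa^3$ and $\chi(t)=|t|-2(|t|-T)_+$. This function is $1$-Lipschitz, and $|t|-t^2/(2T)\le\chi(t)\le\min(|t|,2T-|t|)$. Hence the first two terms of (20) are together at least $\sum_i\chi(t_i)-2Tm^*$. For $v\in V$ we also have
$$E\chi(\mathbf x^Tv)\ge\frac{\|v\|_2}\kappa-\frac1{6\kappa},\qquad E|(\mathbf x-\tilde{\mathbf x})^Tv|\le\frac{\kappa^2\|v\|_1}\tau\le\kappa^2r .$$

Let $W=\sup_{v\in V}|P_n\chi(\tilde{\mathbf x}^Tv)-E\chi(\mathbf x^Tv)|$. By (F3), (17) and the last bound, $EW\le Cr$. On $V$, the expression (20) is at least
$$n\Big(\frac1{6\kappa}-W-\frac{2Tm^*}n\Big).$$
By Markov's inequality, this is positive with probability at least $1-Cr$. ∎
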